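# A Short Proof of the Native Semantics Theorem for Constrained Assumption-Based Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Assumption-Based Argumentation (CABA) represents infinitely many ground arguments by a single argument with constrained variables. De Angelis et al. proved that, in a flat CABA framework, the conflict-free, admissible and stable subsets of a non-overlapping set representing all arguments can be recognised from full attacks alone. For stability, their test is sufficient in general and necessary when the set is instance-disjoint. We give a short, self-contained proof, under the assumption, implicit in theirs, that consistent constraints have ground solutions. All parts of the theorem follow from one fact: taking ground instances commutes with taking unattacked arguments. Under the same hypotheses, this fact also transfers complete and grounded extensions to the ground framework.

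## 1 Introduction

In Assumption-Based Argumentation (ABA) [2], arguments are derivations from assumptions, and one attacks an argument by deriving the contrary of one of its assumptions. CABA [4] lets rules and arguments contain constrained variables. Its semantics is defined through ground instances, but one would like to evaluate it without listing them.

**Example 1.1.** Consider the following rules about the reading $S$ of a speed camera.

R1. $\mathit{fine}(S) \leftarrow S>50,\ \mathit{reliable}(S)$

R2. $\mathit{faulty}(S) \leftarrow S>200$

Here $\mathit{reliable}(S)$ is an assumption with contrary $\mathit{faulty}(S)$. The argument given by R2 attacks some instances of the argument given by R1 and spares others. Once we cut the latter at $S=200$, each piece is attacked either in all its instances or in none.

Sets of arguments with this all-or-none behaviour are called *non-overlapping*. The central result on the native semantics of CABA [4, Theorem 7.10] says that, within such a set, extensions can be recognised by treating each constrained argument as a single node.

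*Contributions.* We consider flat frameworks in which consistent constraints have ground solutions. Sections 3–5 state the conventions under which we read the definitions of [4].

(1) We prove all parts of that theorem (Theorem 6.3) from the definitions. Two elementary lemmas (Sects. 4 and 5) yield an identity, $n([\Sigma])=[n_\Delta(\Sigma)]$, and each part is read off from it. The original proof goes through a calculus of equivalences between arguments, a two-way grounding theorem for both kinds of attack, and separate arguments for the two directions of the admissible and stable cases. We need none of the equivalence calculus, no converse for full attacks, and no separate arguments for the two directions.

(2) We apply the identity to complete and grounded extensions (Sect. 6.1), which [4] leaves for future work.

(3) We recover briefly the two companion theorems of [4] (Sect. 6.2). One of them concerns Argument Splitting, and for it we correct one definition and assume a complete constraint theory. The main proof uses neither (2) nor (3).

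The proofs are in the Appendix.

## 2 Related work

CABA and the theorem proved here are due to De Angelis, Fioravanti, Meo, Pettorossi, Proietti and Toni [4]. We know of no other proof. Diller et al. [5] also treat first-order rule-based argumentation, but by computing a small grounding rather than by avoiding one.

Our tools are standard. The operator that returns the arguments left unattacked by a set goes back to Pollock [11] and was used by Dung [6]. Grossi and Modgil [8] call it the *neutrality function* and express the classical semantics through it. Lemma 4.2 is the usual lifting argument of logic programming [9].

Closest in spirit is the use of bisimulation to compare argumentation frameworks, by Grossi [7] and by Chen, Liao and van der Torre [3]. In their terms, the proof of Proposition 6.2 shows that "is a ground instance of" is a bisimulation for the relation "is attacked by". Non-overlap also resembles the stability of a partition in the sense of Paige and Tarjan [10], and partial attacks resemble attacks between clusters in existential abstraction [12, 1]. Our contribution is to show that this point of view reduces the CABA theorem to a few lines. We use no theorem from these works.

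## 3 Background

*Theories of constraints.* Sans-serif letters denote tuples. A finite set of constraints is read as a conjunction, and $\exists_{-V}$ quantifies all free variables outside $V$. We fix a first-order theory $\mathcal{CT}$ with equality, whose atomic formulas are called *constraints*. A finite set $C$ of constraints is *consistent* if $\mathcal{CT}\models\exists(C)$. A *solution* of $C$ is a map $\vartheta$ from variables to ground terms such that $\mathcal{CT}\models C\vartheta$. We assume throughout:

> **(W)** Every consistent finite set of constraints, equations included, has a solution.

This holds for linear integer arithmetic and for linear rational arithmetic (LRA). It is used tacitly in [4], for instance in the proof of Theorem 6.6 there, and it cannot be dropped. Over the reals with only rational constants, the argument $\{X\cdot X=2,\ a\}\vdash\overline a$ attacks itself but has no ground instance, so Theorem 6.3(1) would fail.

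*Abstract argumentation.* Given a set of arguments with an attack relation [6], let $n(E)$ be the set of arguments attacked by no member of $E$. An argument lies in $n(n(E))$ exactly when each of its attackers is attacked by a member of $E$. The usual definitions therefore say that $E$ is:

- *conflict-free* iff $E\subseteq n(E)$;
- *admissible* iff it is conflict-free and $E\subseteq n(n(E))$;
- *stable* iff $E=n(E)$;
- *complete* iff it is conflict-free and $E=n(n(E))$;
- *grounded* iff it is the least fixed point of the monotone map $n\circ n$.

*ABA.* A flat ABA framework has rules $s_0\leftarrow s_1,\dots,s_m$ and assumptions, none of which is the head of a rule. Each assumption $a$ has a contrary $\overline a$. An *argument* $A\vdash s$ is a finite tree with root $s$. Each node either is an assumption, and then a leaf, or is the head of a rule whose body, possibly empty, gives its children. The set $A$ collects the assumptions in the tree. The argument $A\vdash s$ *attacks* $B\vdash s'$ if $s=\overline a$ for some $a\in B$.

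*CABA.* A flat CABA framework $F_c$ [4] consists of $\mathcal{CT}$ together with rules, assumptions and contraries over a language of possibly non-ground atoms.

- Constraints may occur in rule bodies, but are not heads, assumptions or contraries. Assumptions are not heads.
- Whether an atom is a constraint, or an assumption, depends only on its predicate.
- Each assumption predicate $p$ has a predicate $cp$ such that $\overline{p(\mathsf t)}=cp(\mathsf t)$ for all $\mathsf t$.
- Rules are normalised using equations, so that each head is $p(\mathsf X)$ with $\mathsf X$ a tuple of distinct variables.

The ABA framework $\mathit{Ground}(F_c)$ has the ground assumptions of $F_c$, with their contraries. Its rules are the ground instances of the rules of $F_c$, and a fact $c\leftarrow$ for each valid ground constraint $c$.

As in [4, Sects. 5.1 and 7.1], we work *modulo ground constraints*. Ground atoms $p(\mathsf t)$ and $p(\mathsf t')$ are identified when $\mathcal{CT}\models\mathsf t=\mathsf t'$, and a ground argument is determined by its assumptions and its claim. Arguments whose claim is a constraint take part in no attack and are left out. We write $G$ for the resulting set of arguments of $\mathit{Ground}(F_c)$. From now on, $n$ refers to $G$ with the ABA attack relation.

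## 4 Constrained Arguments in CABA

**Definition 4.1** ([4]). A *tight argument* $C\cup A\vdash s$ is a finite tree whose root $s$ is not a constraint. Each node is one of the following:

- a constraint or an assumption, and then a leaf;
- an atom $p(\mathsf t)$ with children $s_1\{\mathsf X/\mathsf t\},\dots,s_m\{\mathsf X/\mathsf t\}$, where $p(\mathsf X)\leftarrow s_1,\dots,s_m$ is a copy of a rule with fresh variables.

The sets $C$ and $A$ collect the constraints and the assumptions in the tree, and $C$ must be consistent.

A *constrained instance* of $C\cup A\vdash s$ is $(C\vartheta\cup D)\cup A\vartheta\vdash s\vartheta$, where $\vartheta$ is a substitution, $D$ is a finite set of constraints, and $C\vartheta\cup D$ is consistent. The *constrained arguments* are the constrained instances of tight arguments. They form the set $\mathit{CArg}$.

A consistent set of ground constraints is valid. So, modulo ground constraints, the ground constrained instances of $\alpha=C\cup A\vdash s$ form the set
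$$[\alpha]=\{A\vartheta\vdash s\vartheta \mid \vartheta\text{ is a solution of }C\},$$
called $\mathit{GrCInst}(\alpha)$ in [4]. It is non-empty by (W). For $\Gamma\subseteq\mathit{CArg}$ we put $[\Gamma]=\bigcup_{\alpha\in\Gamma}[\alpha]$.

We write $\Gamma\equiv\Delta$ for $[\Gamma]=[\Delta]$. In [4], $\equiv$ is introduced by three generating rules and then characterised in this way. The rules identify equal ground arguments, replace an argument by its ground instances, and add a common set to both sides. Each preserves $[\cdot]$. Since $\equiv$ occurs only in the hypothesis of Theorem 6.3, our proof covers either definition.

**Lemma 4.2.** $[\mathit{CArg}]=G$.

## 5 Attacks in CABA

**Definition 5.1** ([4]). Let $\alpha=C\cup A\vdash q(\mathsf t)$ and $\beta=D\cup B\vdash s$ be constrained arguments. For $a\in B$ with $\overline a=q(\mathsf u)$, take fresh variables $\mathsf X$ and put
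$$\varphi(\mathsf X)=\exists_{-\mathsf X}(C\wedge\mathsf X=\mathsf t),\qquad \psi(\mathsf X)=\exists_{-\mathsf X}(D\wedge\mathsf X=\mathsf u).$$

- $\alpha$ *partially attacks* $\beta$ if $\mathcal{CT}\models\exists\mathsf X\,(\varphi\wedge\psi)$ for some such $a$.
- $\alpha$ *fully attacks* $\beta$ if $\mathcal{CT}\models\forall\mathsf X\,(\psi\rightarrow\varphi)$ for some such $a$.

Definition 6.1 of [4] omits the fresh variables when $\mathsf t$ and $\mathsf u$ are the same tuple. This makes no difference for tuples of variables. For compound terms we keep the fresh variables, in line with the proofs in [4], which freely generalise claims and assumptions. Otherwise attacks would depend on variable names: $\{X=0,Y=1\}\vdash ca(X+Y)$ would not attack $\{X=1,Y=0,a(X+Y)\}\vdash p$, although their ground instances conflict.

**Lemma 5.2.** Let $\alpha,\beta\in\mathit{CArg}$.

(i) $\alpha$ partially attacks $\beta$ iff some member of $[\alpha]$ attacks some member of $[\beta]$.

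(ii) If $\alpha$ fully attacks $\beta$, then every member of $[\beta]$ is attacked by some member of $[\alpha]$.

The converse of (ii) is asserted in [4, Theorem 6.6(i)]. We do not need it, and it fails in general.

**Example 5.3.** Over LRA, let $\alpha=\{X>0\}\vdash ca(X)$ and $\beta=\{Y+Z>0,\ a(Y),\ a(Z)\}\vdash p$. Every solution of $Y+Z>0$ makes $Y$ or $Z$ positive, so every member of $[\beta]$ is attacked from $[\alpha]$. But $Y+Z>0$ entails neither $Y>0$ nor $Z>0$, so $\alpha$ does not fully attack $\beta$.

## 6 Extension-based Semantics for CABA

Following [4], a set $\Sigma\subseteq\mathit{CArg}$ is called conflict-free, admissible or stable when $[\Sigma]$ has that property in $G$.

### 6.1 Native CABA Semantics

**Definition 6.1** ([4]). A set $\Delta\subseteq\mathit{CArg}$ is *non-overlapping* if partial and full attacks coincide on $\Delta$. It is *instance-disjoint* if $[\alpha]\cap[\beta]=\emptyset$ for all distinct $\alpha,\beta\in\Delta$.

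We regard $\Delta$ with full attacks as an abstract argumentation framework. Its neutrality function is
$$n_\Delta(\Sigma)=\{\beta\in\Delta\mid\text{no member of }\Sigma\text{ fully attacks }\beta\}.$$
The next proposition is the key step.

**Proposition 6.2.** Let $\Delta\equiv\mathit{CArg}$ be non-overlapping. For all $\Sigma,\Gamma\subseteq\Delta$:

(a) $n([\Sigma])=[n_\Delta(\Sigma)]$;

(b) $[\Gamma]\subseteq n([\Sigma])$ iff $\Gamma\subseteq n_\Delta(\Sigma)$.

**Theorem 6.3** ([4, Theorem 7.10]). Let $F_c$ be flat and assume (W). Let $\Delta\equiv\mathit{CArg}$ be non-overlapping, and let $\Sigma\subseteq\Delta$.

(1) $\Sigma$ is conflict-free iff no member of $\Sigma$ fully attacks a member of $\Sigma$.

(2) $\Sigma$ is admissible iff it is conflict-free and every $\beta\in\Delta$ that fully attacks a member of $\Sigma$ is fully attacked by a member of $\Sigma$.

(3.1) $\Sigma$ is stable if it is conflict-free and every $\beta\in\Delta\setminus\Sigma$ is fully attacked by a member of $\Sigma$.

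(3.2) If $\Delta$ is instance-disjoint, the condition in (3.1) is also necessary.

Neither $\Delta$ nor the set of rules has to be finite.

**Example 6.4** (Ex. 1.1 contd.). Let $\Delta$ consist of:

- $\alpha_1$: $\{S>200\}\vdash\mathit{faulty}(S)$
- $\alpha_2$: $\{S>50,\ S\le200,\ \mathit{reliable}(S)\}\vdash\mathit{fine}(S)$
- $\alpha_3$: $\{S>50,\ S>200,\ \mathit{reliable}(S)\}\vdash\mathit{fine}(S)$
- $\alpha_4$: $\{S\le200,\ \mathit{reliable}(S)\}\vdash\mathit{reliable}(S)$
- $\alpha_5$: $\{S>200,\ \mathit{reliable}(S)\}\vdash\mathit{reliable}(S)$

Then $\Delta\equiv\mathit{CArg}$. The only attacks are those of $\alpha_1$ on $\alpha_3$ and $\alpha_5$, and both are full. Hence $\{\alpha_1,\alpha_2,\alpha_4\}$ is stable.

Proposition 6.2 handles two further semantics.

**Corollary 6.5.** Assume the hypotheses of Theorem 6.3, and equip $\Delta$ with full attacks.

(1) If $\Sigma$ is complete in $\Delta$, then $[\Sigma]$ is complete in $G$. The converse holds if $\Delta$ is instance-disjoint.

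(2) If $\Sigma$ is the grounded extension of $\Delta$, then $[\Sigma]$ is the grounded extension of $G$.

Theorem 6.3 tests subsets of $\Delta$. It does not say that every extension of $G$ comes from such a subset.

**Example 6.6.** Over LRA, take the single rule $ca(X)\leftarrow Y=X+1,\ a(Y)$. The arguments $\{a(X)\}\vdash a(X)$ and $\{Y=X+1,\ a(Y)\}\vdash ca(X)$ form a non-overlapping, instance-disjoint set $\Delta\equiv\mathit{CArg}$. The second fully attacks both, so $\emptyset$ is the only admissible subset of $\Delta$. Yet $G$ has a stable extension, made of the arguments whose assumption $a(m)$ has $\lfloor m\rfloor$ even. In particular, maximal admissible sets do not transfer from $\Delta$ to $G$.

### 6.2 Arbitrary Sets and Argument Splitting

Without non-overlap, Lemmas 4.2 and 5.2 still give the following. Let $\mathit{FAtt}(\Sigma)$ be the set of constrained arguments fully attacked by some member of $\Sigma$.

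**Corollary 6.7** ([4, Theorem 7.4]). A set $\Sigma\subseteq\mathit{CArg}$ is conflict-free iff there is no partial attack within $\Sigma$. It is stable iff, in addition, $\Sigma\cup\mathit{FAtt}(\Sigma)\equiv\mathit{CArg}$.

Finally, we consider the Argument Splitting procedure of [4], which aims to produce a suitable $\Delta$. A step takes $\alpha,\beta\in\Delta$ in equivalent forms $C\cup A\vdash s$ and $D\cup B\vdash s'$. These forms share no variable outside a set $V$, the set $C\cup D$ is consistent, and one of two cases applies:

- (ci) $\alpha\ne\beta$, $A=B$, $s=s'$ and $V=\mathit{vars}(A,s)$;
- (pa) $s=\overline a$ for some $a\in B$, and $V=\mathit{vars}(s)$.

The step writes $D\wedge\neg\exists_{-V}C$ as a disjunction of consistent, mutually exclusive sets of constraints $E_1,\dots,E_r\supseteq D$. Put $E_0=C\cup D$ and $\beta_i=E_i\cup B\vdash s'$. In case (ci), $\beta$ is replaced by $\beta_1,\dots,\beta_r$. In case (pa), it is replaced by $\beta_0,\dots,\beta_r$. The procedure stops when $\Delta$ is instance-disjoint and non-overlapping.

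Our $V$ agrees with Example 7.19 of [4], but corrects Definition 7.13 there, which has $V=\mathit{vars}(C)\cap\mathit{vars}(D)$. With that choice, splitting $\{a(X)\}\vdash a(X)$ against $\{X>0\}\vdash ca(X)$ would lose the instances with $X\le0$.

As in [4], we ask that $\mathcal{CT}$ be *closed under negation and existential quantification*. This means that the negation of a constraint is equivalent to a finite disjunction of mutually exclusive constraints, and that each $\exists_{-V}C$ is equivalent to a finite disjunction of conjunctions of constraints.

**Proposition 6.8** (cf. [4, Theorem 7.20]). Let $\mathcal{CT}$ be complete and closed under negation and existential quantification. Then the sets $E_1,\dots,E_r$ required by a step exist. If the procedure stops on input $\Delta$, its output is instance-disjoint, non-overlapping and equivalent to $\Delta$.

## 7 Conclusions

On a non-overlapping set that represents all arguments, grounding commutes with the neutrality function. The native characterisations of conflict-free, admissible and stable extensions follow at once, and so does the transfer of complete and grounded extensions.

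We have treated flat frameworks only, and we make no claim about the termination of Argument Splitting. Example 6.6 raises a further question: when can $\Delta$ be chosen finite and fine enough to contain a stable extension whenever $G$ has one?

# Appendix

## A Proofs for the Main Theorem

### Proof of Lemma 4.2

($\subseteq$) Composing substitutions, each member of $[\mathit{CArg}]$ is $A\vartheta\vdash s\vartheta$ for a tight argument $\tau=C\cup A\vdash s$ and a solution $\vartheta$ of $C$. In the tree $\tau\vartheta$, every rule application is a ground instance of a rule, and every constraint is a fact of $\mathit{Ground}(F_c)$. So $A\vartheta\vdash s\vartheta$ belongs to $G$.

($\supseteq$) Let $T$ be a tree for a member of $G$. Starting from the root of $T$, we build a tree $\tau$ and a substitution $\vartheta$ so that $\tau\vartheta$ is the part of $T$ copied so far. Suppose that a node $p(\mathsf t)$ of $\tau$, not a constraint, corresponds to a node that $T$ expands by the ground rule $r\sigma$. Here we may take $r$ to be a fresh copy $p(\mathsf X)\leftarrow s_1,\dots,s_m$ of a rule. Give $p(\mathsf t)$ the children $s_i\{\mathsf X/\mathsf t\}$, and let $\vartheta$ agree with $\sigma$ on the variables of $r$. Since $\mathsf t\vartheta=\mathsf X\sigma$, we have $s_i\{\mathsf X/\mathsf t\}\vartheta=s_i\sigma$, as required.

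At the end $\tau\vartheta=T$. The constraints in $T$ are valid, so $\vartheta$ solves those in $\tau$. Hence $\tau$ is tight and $T\in[\tau]$. ∎

### Proof of Lemma 5.2

We use the notation of Definition 5.1. Renaming changes none of $\varphi,\psi,[\alpha],[\beta]$, so assume that $\alpha$ and $\beta$ share no variables.

(i) The sentence $\exists\mathsf X(\varphi\wedge\psi)$ is equivalent to $\exists(C\wedge D\wedge\mathsf t=\mathsf u)$. By (W), it is valid iff $C$ and $D$ have solutions that make $\mathsf t$ and $\mathsf u$ equal. This says that an instance of $\alpha$ attacks an instance of $\beta$ on the corresponding instance of $a$.

(ii) Let $\sigma$ solve $D$. Then $\psi(\mathsf u\sigma)$ is valid, hence so is $\varphi(\mathsf u\sigma)$. By (W), $C\wedge\mathsf t=\mathsf u\sigma$ has a solution $\vartheta$. The instance of $\alpha$ given by $\vartheta$ attacks the instance of $\beta$ given by $\sigma$. ∎

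### Proof of Proposition 6.2

Let $\alpha,\beta\in\Delta$ and $b\in[\beta]$. If a member of $[\alpha]$ attacks $b$, then $\alpha$ attacks $\beta$ partially by Lemma 5.2(i), hence fully. If $\alpha$ fully attacks $\beta$, then a member of $[\alpha]$ attacks $b$ by Lemma 5.2(ii). Letting $\alpha$ range over $\Sigma$, we get
$$b\in n([\Sigma])\iff\beta\in n_\Delta(\Sigma).$$
This gives (a) because the sets $[\beta]$ cover $G$, by Lemma 4.2. It gives (b) because they are non-empty. ∎

### Proof of Theorem 6.3

We apply Proposition 6.2.

(1) By (b), $[\Sigma]\subseteq n([\Sigma])$ iff $\Sigma\subseteq n_\Delta(\Sigma)$.

(2) By (a), $n(n([\Sigma]))=n([n_\Delta(\Sigma)])$. By (b), this set contains $[\Sigma]$ iff $\Sigma\subseteq n_\Delta(n_\Delta(\Sigma))$, which is the stated defence condition.

(3) By (a), $\Sigma$ is stable iff $[\Sigma]=[n_\Delta(\Sigma)]$. By (1), the condition in (3.1) says that $\Sigma=n_\Delta(\Sigma)$. The second equation implies the first. If $\Delta$ is instance-disjoint, the sets $[\beta]$ are non-empty and pairwise disjoint. Then $[\cdot]$ is injective on subsets of $\Delta$, and the first equation implies the second. ∎

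## B Proofs of the Further Results

### Proof of Corollary 6.5

Proposition 6.2(a), used twice, gives $n(n([\Sigma]))=[n_\Delta(n_\Delta(\Sigma))]$ for every $\Sigma\subseteq\Delta$.

(1) This follows from Theorem 6.3(1) and the identity above. The converse also uses the injectivity of $[\cdot]$.

(2) The least fixed point of a monotone map on a power set is reached by iterating it transfinitely from $\emptyset$, taking unions at limits. The map $[\cdot]$ preserves $\emptyset$ and unions. By the identity above, it therefore sends each stage for $n_\Delta\circ n_\Delta$ to the same stage for $n\circ n$. ∎

### Proof of Corollary 6.7

The first claim is Lemma 5.2(i). For the second, it suffices by Lemma 4.2 to show that $[\mathit{FAtt}(\Sigma)]=G\setminus n([\Sigma])$. The inclusion $\subseteq$ is Lemma 5.2(ii).

Conversely, let $b\in G$ be attacked from $[\alpha]$, with $\alpha\in\Sigma$. By Lemma 4.2, some ground $\beta\in\mathit{CArg}$ has $[\beta]=\{b\}$. By Lemma 5.2(i), $\alpha$ partially attacks $\beta$. As $\beta$ is ground, $\psi$ is equivalent to $\mathsf X=\mathsf u$, so the attack is full. ∎

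### Proof of Proposition 6.8

Write $\exists_{-V}C$ as a Boolean combination of constraints $c_1,\dots,c_k$. For each $j$, choose either $c_j$ or one of the mutually exclusive disjuncts of $\neg c_j$. The resulting conjunctions are exhaustive and mutually exclusive, and each decides $\exists_{-V}C$. Take those that refute it, add $D$, and discard the inconsistent ones. This gives $E_1,\dots,E_r$.

Now let $\sigma$ solve $D$. Since $\mathcal{CT}$ is complete, $\exists_{-V}C$ is either false or true under $\sigma$. If it is false, $\sigma$ solves some $E_i$ with $i\ge1$. If it is true, (W) lets us change $\sigma$ on $\mathit{vars}(C)\setminus V$ so that it solves $E_0$, and these variables do not occur in $D\cup B\vdash s'$. Conversely, every $E_i$ contains $D$. Hence $[\beta]=[\beta_0]\cup\dots\cup[\beta_r]$.

In case (ci), $[\beta_0]\subseteq[\alpha]$ and $\alpha$ stays in $\Delta$. So both kinds of step preserve $[\Delta]$. The other two properties of the output are the stopping condition. ∎
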